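\documentclass{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sdim}{\dim_{\mathrm S}}
\DeclareMathOperator{\tr}{tr}

\title{Euclidean Covariance Models on Metric Graphs:\\ the Schoenberg Dimension of Polyharmonic Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

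\begin{document}
\maketitle

\begin{abstract}
The polyharmonic distances $d_p$ embed a finite metric graph in an infinite-dimensional Hilbert space, so it is natural to compose them with radial profiles that are valid in every Euclidean dimension. We show that one finite dimension is enough. For each integer $p\ge1$ there is a constant $K_p$ such that, on any connected metric graph with $q$ edges of arbitrary finite lengths, every continuous isotropic covariance function of $\R^{K_pq}$ remains positive semidefinite when the Euclidean distance is replaced by $d_p$. Linear growth in $q$ is necessary. One can take $K_1=5$; for $p\ge2$ our constant is not explicit. Consequently, every such graph carries $d_p$-isotropic Gaussian processes with $p-1$ mean-square derivatives along the edges whose covariances have arbitrarily small support, and others whose covariances change sign. In contrast, no finite dimension suffices for the diffusion distance on a segment.
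\end{abstract}

\section{Introduction}

Gaussian processes on road and river networks are usually specified through a stochastic differential equation on a metric graph \citep{BSW} or through a covariance that is a function of a distance. For the second approach, \citet{AMR} proved that completely monotonic functions of the resistance metric are valid, and \citet{BS} extended this to a family of metrics on arbitrary compact metric graphs. The resulting processes are not differentiable. \citet{FPA} overcame this limitation with the polyharmonic distances
\begin{equation}\label{eq:spectral}
d_p^2(x,y)=\sum_{k\ge1}\lambda_k^{-p}\bigl(\phi_k(x)-\phi_k(y)\bigr)^2,\qquad p\in\N^+,
\end{equation}
where $(\lambda_k,\phi_k)$ are the non-trivial eigenpairs of the Kirchhoff Laplacian and $d_1^2$ is the resistance metric. They showed that $\psi(d_p^2)$ is a covariance for completely monotonic $\psi$, and that the process has $p-1$ mean-square derivatives along the edges if $\psi$ is regular enough at $0$.

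The profiles $t\mapsto\psi(t^2)$ are exactly those that are valid in $\R^N$ for all $N$ \citep{Sch}. Unless identically zero, they are strictly positive. This excludes compactly supported models, which give sparse covariance matrices, and models with a hole effect. Such models are available on trees. \citet[Theorems 4 and 5]{AMR} obtain them from an $\ell_1$ embedding. In the work closest to ours, \citet{Ale} equips a tree with a Hausdorff-type distance for which Euclidean models are valid, with the number of leaves acting as the dimension. For general graphs, \citet{PWG} point out the lack of models with negative values.

At first sight the restriction seems unavoidable for $d_p$, because $(G,d_p)$ embeds isometrically in no $\R^N$. We ask whether there is nevertheless a finite $N$ such that \emph{every} isotropic covariance model of $\R^N$ is valid on $(G,d_p)$. We call the least such $N$ the Schoenberg dimension.

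The answer is positive for every finite graph and every integer order. Our main result is
\[
\sdim(G,d_p)\le K_p\,q,
\]
where $q$ is the number of edges and $K_p$ depends only on $p$. The order in $q$ cannot be improved: every combinatorial graph without vertices of degree $2$ has edge lengths for which the dimension is at least $q/45$. The main difficulty and the main application both concern $p\ge2$. There we obtain Wendland-type covariances that are isotropic and compactly supported and that generate differentiable processes, on graphs with any pattern of branches and cycles. We know of no earlier construction with these properties. Finiteness is not explained by the graph being one-dimensional: if the weights $\lambda_k^{-p}$ in \eqref{eq:spectral} are replaced by $e^{-\tau\lambda_k}$, the Schoenberg dimension of a segment is infinite.

Section \ref{sec:background} recalls the objects we need. Section \ref{sec:dimension} defines and bounds the Schoenberg dimension, and Section \ref{sec:cov} derives the new covariance functions. Examples are given in Section \ref{sec:examples} and open points in Section \ref{sec:discussion}. Appendix \ref{app:split} constructs a splitting of the integrated Brownian bridge, Appendix \ref{app:tech} contains technical estimates, and Appendix \ref{app:proofs} proves the results of the main text.

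\section{Mathematical background}\label{sec:background}

A kernel is a real symmetric function on $X\times X$. We write $K\succeq K'$ if $K-K'$ is positive semidefinite, and
\[
\gamma_K(x,y):=K(x,x)+K(y,y)-2K(x,y),\qquad K[\alpha,\beta]:=\iint K\,d\alpha\,d\beta
\]
for signed measures $\alpha,\beta$. Products and powers of kernels are pointwise. We use the standard properties of reproducing kernel Hilbert spaces (RKHS) from \citet{Aro}.

\subsection{Metric graphs and polyharmonic distances}

Throughout, $G$ is a connected metric graph with $n$ vertices and $1\le q<\infty$ edges of finite positive length, and $p$ is a positive integer. Loops and multiple edges are allowed, and a loop counts twice at its vertex. The Kirchhoff condition of order $j$ at a vertex requires the exiting $j$-th derivatives to coincide if $j$ is even, and to sum to zero if $j$ is odd.

Let $\cF$ consist of the functions that are $H^p$ on each edge, satisfy the Kirchhoff conditions of orders $0,\dots,p-1$, and sum to zero over the vertices. We take the following facts from \citet[Section 3]{FPA}. With the norm $\|f^{(p)}\|_{L^2(G)}$, the space $\cF$ is the RKHS of a centred Gaussian process $Z$, and
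\[
d_p^2(x,y)=\E\bigl(Z(x)-Z(y)\bigr)^2=\max\bigl\{(f(x)-f(y))^2: f\in\cF,\ \|f^{(p)}\|_{L^2}\le1\bigr\}.
\]
The process $Z$ has $p-1$ continuous derivatives on each closed edge and satisfies the same Kirchhoff conditions. The function $d_p$ is a distance and is unchanged by inserting vertices of degree $2$, which is how non-simple graphs are covered. As in that paper, a process is of class $C_1^k(G)$ if it has $k$ continuous mean-square derivatives on each edge and satisfies the Kirchhoff conditions of orders $0$ and $1$.

For a compact interval $I$, let $H_0^p(I)$ be the space of $H^p$ functions whose derivatives of orders $0,\dots,p-1$ vanish at both endpoints. We give it the norm $\|f^{(p)}\|_{L^2}$ and extend its elements by zero. Its kernel $B_I$ is the covariance of the $(p-1)$-times integrated Wiener process conditioned to vanish, with its derivatives, at the right endpoint \citep[Appendices A and B]{FPA}. We call this process the integrated Brownian bridge.

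\subsection{Schoenberg classes}

Let $\Phi_N$ be the class of continuous $\varphi:[0,\infty)\to\R$ such that $\varphi(|x-y|)\succeq0$ on $\R^N$. Clearly $\Phi_{N+1}\subseteq\Phi_N$. Let $\Omega_N(t):=\E e^{it\theta_1}$, where $\theta$ is uniform on the unit sphere of $\R^N$.

\begin{theorem}[\citealp{Sch}]\label{thm:sch}
A function $\varphi$ belongs to $\Phi_N$ if and only if $\varphi(t)=\int\Omega_N(ct)\,\mu(dc)$ for a finite positive measure $\mu$ on $[0,\infty)$.
\end{theorem}

Split $\theta$ into blocks of sizes $m_1,\dots,m_k$. The squared lengths $(U_1,\dots,U_k)$ of the blocks have the Dirichlet law with parameters $m_i/2$. The directions of the blocks are uniform, independent, and independent of the lengths. Hence
\begin{equation}\label{eq:blocks}
\Omega_{m_1+\dots+m_k}\Bigl(\sqrt{t_1^2+\dots+t_k^2}\Bigr)=\E\prod_{i=1}^k\Omega_{m_i}\bigl(\sqrt{U_i}\,t_i\bigr),
\end{equation}
which is a form of Sonine's finite integrals \citep[Chapter XII]{Wat}. We also use the normalisation
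\begin{equation}\label{eq:psi}
\psi_b(t):=\Omega_{2b}\bigl(2\sqrt{bt}\bigr)=\sum_{k\ge0}\frac{b^k}{(b)_k}\frac{(-t)^k}{k!},\qquad (b)_k:=b(b+1)\cdots(b+k-1).
\end{equation}
Since $\psi_b'(t)=-\psi_{b+1}(bt/(b+1))$, we have $|\psi_b^{(k)}(t)|\le1$ for all $k\ge0$ and $t\ge0$.

\section{The Schoenberg dimension}\label{sec:dimension}

\subsection{Definition and basic properties}

\begin{definition}
Let $d$ be a pseudo-distance on a set $X$. The \emph{Schoenberg dimension} $\sdim(X,d)$ is the least $N\in\N^+$ such that $\varphi\circ d\succeq0$ for all $\varphi\in\Phi_N$. It is infinite if there is no such $N$.
\end{definition}

By Theorem \ref{thm:sch}, $\sdim(X,d)\le N$ if and only if $\Omega_N(cd)\succeq0$ for every $c>0$. Subsets of $\R^N$ have Schoenberg dimension at most $N$.

\begin{proposition}\label{prop:basic}
The Schoenberg dimension has the following properties.
\begin{enumerate}
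\item It is unchanged when $d$ is multiplied by a positive constant, and it does not increase when $d$ is pulled back by a map.
\item If $\delta_k\to d$ pointwise, then $\sdim(X,d)\le\liminf_k\sdim(X,\delta_k)$.
\item If $d^2=\delta_1^2+\dots+\delta_k^2$, then $\sdim(X,d)\le\sum_i\sdim(X,\delta_i)$.
\end{enumerate}
\end{proposition}

\subsection{Upper bounds}

\citet{AMR}, for $p=1$, and \citet{FPA}, in general, write $Z$ as a finite-dimensional process plus one independent bridge on each edge. By Proposition \ref{prop:basic}(c), it is enough to understand the number
\[
N_p:=\sdim\bigl([0,1],\sqrt{\gamma_{B_{[0,1]}}}\bigr).
\]

\begin{theorem}\label{thm:bridge}
We have $N_1=4$, and $N_p<\infty$ for every integer $p\ge2$.
\end{theorem}

The case $p=1$ is an exact Fourier computation. For $p\ge2$ the bridge does not have stationary increments, its derivative degenerates at the endpoints, and positivity is needed at all scales at once. At a given scale we split the variogram into a planar part, a piecewise polynomial part and a rough part. Formula \eqref{eq:blocks} turns this sum into a mixture of products. Up to a small error, the planar factor confines the problem to windows of bounded size, on which the other two factors are positive semidefinite. The rough factor also has a lower bound of Sobolev type, and this absorbs the error.

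\begin{theorem}\label{thm:main}
For every metric graph $G$ with $q$ edges and every $p\in\N^+$,
\[
\sdim(G,d_p)\le K_p\,q,\qquad K_p:=N_p+p.
\]
For $p=1$ we have more precisely $\sdim(G,d_1)\le4q+n-1$.
\end{theorem}

The bound does not involve the edge lengths. Vertices of degree $2$ may be removed before the edges are counted.

\subsection{Lower bounds}

A \emph{bouquet} is a graph with a single vertex, all of whose edges are therefore loops.

\begin{theorem}\label{thm:lower}
The following bounds hold.
\begin{enumerate}
\item If $G$ has maximal degree $\Delta$, then $\sdim(G,d_1)\ge\max\{4,\Delta/9\}$.
\item If $p\ge2$ and $G$ is a star or a bouquet with $q\ge2$ edges of equal length, then $\sdim(G,d_p)\ge q-1$.
\item For every $p\in\N^+$, every connected combinatorial graph with $q$ edges and no vertex of degree $2$ admits edge lengths for which $\sdim(G,d_p)\ge q/45$.
\end{enumerate}
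\end{theorem}

Thus, for each combinatorial graph as in (c), the largest Schoenberg dimension over all edge lengths lies between $q/45$ and $K_pq$.

\section{Smooth compactly supported covariance functions}\label{sec:cov}

The regularity that \citet[Section 4]{FPA} established for completely monotonic profiles extends to the whole class now available.

\begin{theorem}\label{thm:cov}
Let $N\ge K_pq$, $\varphi\in\Phi_N$ and $r>0$. Then $\varphi(d_p/r)$ is the covariance of a centred Gaussian process $Y$ on $G$.
\begin{enumerate}
\item If $1\le k\le p-1$ and $t\mapsto\varphi(|t|)$ is $2k$ times differentiable at $0$, then $Y\in C_1^k(G)$.
\item If $\varphi$ is non-zero and compactly supported, then the covariance is strictly positive definite.
\end{enumerate}
\end{theorem}

For $k\in\N^+$, the Wendland functions are
\[
\varphi_{\nu,k}(t):=\int_t^1 s(s^2-t^2)^{k-1}(1-s)^\nu\,ds\quad(t<1),\qquad \varphi_{\nu,k}(t):=0\quad(t\ge1).
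\]
If $\nu\ge(N+1)/2+k$, they belong to $\Phi_N$ and their even extensions are of class $C^{2k}$ \citep{Wen,Gne}. Moreover, $\Omega_N$ is even, entire and changes sign, and $d_p$ takes every value between $0$ and its maximum. Theorem \ref{thm:cov} therefore has the following consequence.

\begin{corollary}\label{cor:wendland}
Let $p\ge2$ and $N:=K_pq$.
\begin{enumerate}
\item For all $\nu\ge(N-1)/2+p$ and $r>0$, the kernel $\varphi_{\nu,p-1}(d_p/r)$ is strictly positive definite, vanishes where $d_p\ge r$, and generates a process in $C_1^{p-1}(G)$.
\item For all sufficiently small $r>0$, the covariance $\Omega_N(d_p/r)$ takes negative values and generates a process in $C_1^{p-1}(G)$.
\end{enumerate}
\end{corollary}

Since $G$ is compact, the support in (a) shrinks to the diagonal as $r\to0$. The admissible values of $\nu$ do not depend on $r$, so the range remains a free parameter of the model.

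\section{Examples}\label{sec:examples}

\begin{example}[Segment and circle]\label{ex:four}
On a segment, $d_1^2(x,y)=|x-y|$. On the circle of length $1$, $d_1^2=t(1-t)$, where $t$ is the arc length. Both spaces have Schoenberg dimension exactly $4$, as the proof of Theorem \ref{thm:bridge} shows. They accept every isotropic model of $\R^4$ but not every model of $\R^3$, although neither embeds isometrically in any $\R^N$.
\end{example}

\begin{example}[Star]
On the star with $q\ge2$ equal edges, $q-1\le\sdim(G,d_p)\le K_pq$ for every $p\ge2$. In particular, no single class $\Phi_N$ is valid on all graphs.
\end{example}

The next result concerns the diffusion distance \citep{CL},
\[
D_\tau^2(x,y):=\sum_{k\ge1}e^{-\tau\lambda_k}\bigl(\phi_k(x)-\phi_k(y)\bigr)^2 .
\]

\begin{proposition}\label{prop:diffusion}
If $G$ is a segment, then $\sdim(G,D_\tau)=\infty$ for every $\tau>0$.
\end{proposition}

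\begin{remark}
On $[0,\pi]$ we have $|\cos kx-\cos ky|\le k^2|\cos x-\cos y|$. Hence $D_\tau$, and $d_p$ for $p\ge3$, are both bi-Lipschitz equivalent to the one-dimensional Euclidean distance $|\cos x-\cos y|$. Finiteness of the Schoenberg dimension is therefore not a bi-Lipschitz invariant of subsets of Hilbert space, and covering numbers alone cannot yield Theorem \ref{thm:main}.
\end{remark}

\section{Discussion and conclusions}\label{sec:discussion}

As far as the validity of isotropic models is concerned, a graph with $q$ edges and a polyharmonic distance can be treated as a subset of $\R^{K_pq}$, and this order in $q$ is optimal. Compact support and negative correlations are thus compatible with isotropy and with any finite order of differentiability along the edges.

Our proof gives no usable numerical value of $N_p$ for $p\ge2$. Such a value, above all for the biharmonic case $p=2$, is needed before Corollary \ref{cor:wendland} can certify a specific exponent $\nu$. We do not know whether $N_p$ stays bounded as $p$ grows. The general lower bound uses very unequal edge lengths, so graphs with bounded degrees and comparable lengths may have a much smaller dimension. Finally, non-integer orders are not covered, because the decomposition into bridges relies on the energy being local.

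\appendix

\section{Splitting the integrated Brownian bridge}\label{app:split}

In this appendix and the next, $p\ge2$, $l\in\N^+$, $J:=[0,l]$ and $u(x):=\min\{x,l-x\}$. The \emph{cells} are the intervals $[j-1,j]$, $1\le j\le l$. A \emph{spline} is an element of $H_0^p(J)$ that is a polynomial on each cell. Pointwise bounds on derivatives are understood inside the cells. The letters $c,C$ denote positive constants that depend only on $p$, and in particular not on $l$.

Taylor's formula at the nearest endpoint gives $|f(x)|\le u(x)^{p-1/2}\|f^{(p)}\|_{L^2}$ on $H_0^p(J)$, so that
\begin{equation}\label{eq:var}
B_J(x,x)\le u(x)^{2p-1}.
\end{equation}
Define the rough part of $B_J$ and its variance by
\[
R:=\frac12\sum_{j=0}^l B_{I_j},\qquad I_j:=[j-1,j+1]\cap J,\qquad v(x):=R(x,x).
\]
Note that $R=B_J$ when $l=1$.

\begin{lemma}\label{lem:R}
The RKHS of $R$ is $H_0^p(J)$, and its squared norm lies between $c$ and $C$ times $\sum_{a=0}^p\int_J|f^{(a)}|^2$. The function $v$ is a non-negative spline with $|v^{(a)}|\le C$ for $0\le a\le p$.
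\end{lemma}

\begin{proof}
The squared norm is the minimum of $2\sum_j\|f_j^{(p)}\|_{L^2}^2$ over all decompositions $f=\sum_jf_j$ with $f_j\in H_0^p(I_j)$. The lower bound follows from Poincar\'e's inequality on each $I_j$ and the bounded overlap of these intervals. For the upper bound take $f_j=\zeta(\cdot-j)f$, where $\zeta\in C_c^\infty(-1,1)$ satisfies $\sum_{j\in\Z}\zeta(\cdot-j)=1$.

By the Gaussian conditioning formula, $B_{I_j}(x,x)$ is a polynomial on $I_j$. By \eqref{eq:var} on $I_j$, it vanishes to order at least $2p-1$ at both endpoints. Up to translation only two such polynomials occur, which proves the claim about $v$.
\end{proof}

\begin{lemma}\label{lem:split}
There are $\varepsilon>0$, depending only on $p$, and vectors of splines $h:J\to\R^2$ and $S:J\to\R^D$ of degree less than $2p$, with $D$ depending on $l$, such that
\begin{equation}\label{eq:split}
\gamma_{B_J}(x,y)=\varepsilon|h(x)-h(y)|^2+|S(x)-S(y)|^2+\gamma_R(x,y).
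\end{equation}
They satisfy $|h^{(a)}|+|S^{(a)}|\le C(1+u)^p$ for $0\le a\le p$, and $|h|\le C(1+u)^{5/4}$. Moreover,
\begin{equation}\label{eq:h}
|h_1-u^{5/4}|\le C\ \text{ on }[0,l/2],\qquad |h_2-u^{5/4}|\le C\ \text{ on }[l/2,l].
\end{equation}
\end{lemma}

\begin{proof}
The intervals $I_j$ with $j$ even cover $J$ and have disjoint interiors, so the spaces $H_0^p(I_j)$ are mutually orthogonal in $H_0^p(J)$. Let $\mathcal P$ be the orthogonal complement of their sum, with kernel $P_0$. Its elements satisfy $f^{(2p)}=0$ inside each of these intervals, so they are splines of degree less than $2p$. Define $P_1$ in the same way with $j$ odd. Then $B_J-R=(P_0+P_1)/2$.

Fix a smooth function $f_0$ on $[0,\infty)$ that vanishes near $0$ and equals $x^{5/4}$ for $x\ge1$. Fix a smooth $\zeta_0$ equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. Set $f_1(x):=f_0(x)\zeta_0(x/l)$ and $f_2(x):=f_1(l-x)$. Then $f_i\in H_0^p(J)$ and $|f_i|\le C(1+u)^{5/4}$. Also $|f_1^{(p)}(x)|\le C(1+x)^{5/4-p}$, so $\|f_i^{(p)}\|_{L^2}\le C$ because $p\ge2$.

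Let $h_i$ be the orthogonal projection of $f_i$ onto $\mathcal P$. On each $I_j$ with $j$ even, $f_i-h_i$ is an element of $H_0^p(I_j)$ of norm at most $C$. Hence $|f_i-h_i|\le C$, which gives \eqref{eq:h} and the bound on $|h|$.

Since the $h_i$ have bounded norms in $\mathcal P$, we have $\varepsilon\,h(x)\cdot h(y)\preceq P_0/2$ for some $\varepsilon=\varepsilon(p)$. The kernel $B_J-R-\varepsilon\,h(x)\cdot h(y)$ is then positive semidefinite and of finite rank, and its sections are splines of degree less than $2p$. Writing it as $S(x)\cdot S(y)$ gives \eqref{eq:split}.

Finally, $\varepsilon|h|^2+|S|^2\le u^{2p-1}$ by \eqref{eq:var}. On a cell, the derivatives of a polynomial of degree less than $2p$ are bounded by $C$ times its supremum. Applying this to $\xi\cdot h$ and $\xi\cdot S$ for unit vectors $\xi$ gives the derivative bounds, with constants independent of $D$.
\end{proof}

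\section{Technical results}\label{app:tech}

Two elementary facts will be used repeatedly. First, if $K\succeq0$, then $K[\alpha,\alpha]$ is the supremum of $\alpha(f)^2$ over the unit ball of its RKHS. Inequalities between RKHS norms therefore give the reverse inequalities between kernels. Second, the Schur product theorem yields
\begin{equation}\label{eq:schur}
\pm K\preceq K',\quad \pm L\preceq L'\quad\Longrightarrow\quad \pm KL\preceq K'L',
\end{equation}
because $2(K'L'\pm KL)=(K'+K)(L'\pm L)+(K'-K)(L'\mp L)$.

Let $M\ge1$ be a parameter and $\rho:=M+u$. The constants $c,C$ do not depend on $M$. They may depend on the exponents $\kappa,\nu,A$ below, which will be chosen as functions of $p$. Let $\cA:=\R\oplus H_0^p(J)$, an algebra under pointwise multiplication. For $\kappa\ge0$, let $Q_\kappa$ be its reproducing kernel for the norm
\[
\|f\|_\kappa^2:=\sum_{a=0}^p\int_J\rho^{2\kappa}|f^{(a)}|^2 .
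\]
Lemma \ref{lem:R} gives $R\preceq CQ_0$. We call a kernel \emph{smooth} if it has the form $T(x,y)=F(\Sigma(x),\Sigma(y))$, where $\Sigma$ is a vector of splines and $F\in C^\infty$. For such a kernel and $\nu\in\R$, put
\[
|T|_\nu:=\max_{0\le a,a'\le p}\ \sup_{x,y}\ \frac{|\partial_x^a\partial_y^{a'}T(x,y)|}{(\rho(x)\rho(y))^{\nu}} .
\]
The Leibniz rule gives $|TT'|_{\nu+\nu'}\le C|T|_\nu|T'|_{\nu'}$.

\begin{lemma}\label{lem:calculus}
Let $\kappa,\nu\ge0$ and let $T$ be a smooth kernel.
\begin{enumerate}
\item $\pm T\preceq CM^{-1}|T|_{-\kappa-1}\,Q_\kappa$.
\item $Q_\kappa Q_0\preceq CQ_\kappa$.
\item If $T\succeq0$, $T(x,x)\ge1/C_0$ and $|T|_\nu\le C_0$, then $TQ_0\succeq c\,Q_{(2p+1)\nu}$, where $c$ also depends on $C_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The mixed weak derivatives of $T$ up to order $(p,p)$ are bounded, and its sections lie in $\cA$. So $T$ belongs to the Hilbert tensor square of $(\cA,\|\cdot\|_\kappa)$, with norm at most $(p+1)|T|_{-\kappa-1}\int_J\rho^{-2}$. The integral is at most $2/M$. By the reproducing property, $|T[\alpha,\alpha]|$ is at most this norm times $Q_\kappa[\alpha,\alpha]$.

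(b) The RKHS of $Q_\kappa Q_0$ consists of the diagonal restrictions of elements of the tensor product, with the quotient norm. By density, it suffices to bound $\|x\mapsto\Theta(x,x)\|_\kappa$ by $C$ times the tensor norm of $\Theta$, when $\Theta$ is a finite sum of products. A derivative of $\Theta(x,x)$ of order at most $p$ is a sum of terms $\partial_1^a\partial_2^{a'}\Theta(x,x)$ with $a+a'\le p$. One of $a,a'$ is less than $p$. In that variable, apply $\sup_I|g|^2\le2\int_I(|g|^2+|g'|^2)$ on the cell $I$ containing $x$. Now integrate over $x\in I$ and sum over the cells, using that $\rho$ varies by at most a factor $2$ on a cell.

(c) Put $\kappa:=(2p+1)\nu$. By (a), the RKHS of $T$ is contained in $\cA$. Let $(e_i)$ be an orthonormal basis of this RKHS. Then $T(x,y)=\sum_ie_i(x)e_i(y)$ and, inside the cells,
\[
\sum_i|e_i^{(a)}(x)|^2=\partial_1^a\partial_2^aT(x,x)\le C_0\,\rho(x)^{2\nu},\qquad 0\le a\le p;
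\]
see \citet[Section 4.3]{SC}. The derivatives of $1/T(x,x)$ of order at most $p$ are bounded by $C\rho^{2p\nu}$. For $f\in\cA$, the functions $f_i(x):=e_i(x)f(x)/T(x,x)$ therefore lie in $\cA$ and satisfy $\sum_i\|f_i\|_0^2\le C\|f\|_\kappa^2$. Since $f=\sum_ie_if_i$, every finitely supported $\alpha$ satisfies
\[
\alpha(f)^2\le\sum_iQ_0[e_i\alpha,e_i\alpha]\ \sum_i\|f_i\|_0^2\le C\,(TQ_0)[\alpha,\alpha]\,\|f\|_\kappa^2 .
\]
Taking the supremum over $f$ completes the proof.
\end{proof}

\begin{lemma}[The rough factor on a window]\label{lem:window}
For each $m\in\N^+$ there is $b_0(m)$, depending only on $m$ and $p$, with the following property. If $W$ is a union of at most $m$ cells, $b\ge b_0(m)$ and $0\le\sigma\le4^p$, then
\[
\psi_b(\sigma\gamma_R)\succeq\frac{c\,\sigma}{m}\,Q_0\qquad\text{on }W\times W .
\]
\end{lemma}

\begin{proof}
Choose a smooth $\chi$ that equals $1$ on $W$ and on the two end cells, is supported in at most $3m+6$ cells, and has derivatives up to order $p$ bounded by $C$. Then $\chi\in\cA$ and $\|\chi\|_0^2+\|\chi v\|_0^2\le Cm$. All kernel inequalities below are on $W\times W$.

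Any $f\in\cA$ agrees on $W$ with $f(0)+(f-f(0)\chi)$. Here $|f(0)|\le C\|f\|_0$, and the second term belongs to $H_0^p(J)$ and has squared $\|\cdot\|_0$-norm at most $Cm\|f\|_0^2$. Lemma \ref{lem:R} thus gives $Q_0\preceq Cm(1+R)$. Let $T:=e^{-\sigma v(x)}e^{-\sigma v(y)}$. Lemma \ref{lem:calculus}(c) with $\nu=0$ yields
\begin{equation}\label{eq:gauss}
e^{-\sigma\gamma_R}=Te^{2\sigma R}\succeq c\,\sigma\,T(1+R)\succeq\frac{c\,\sigma}{m}\,Q_0 .
\end{equation}

Next, $\pm\gamma_R\preceq1+v(x)v(y)+2R\preceq CmQ_0$. By \eqref{eq:schur} and Lemma \ref{lem:calculus}(b), $\pm\gamma_R^k\preceq(Cm)^kQ_0$ for all $k\ge1$. Since $0\le1-b^k/(b)_k\le k(k-1)/(2b)$, the series \eqref{eq:psi} gives
\[
\pm\bigl(\psi_b(\sigma\gamma_R)-e^{-\sigma\gamma_R}\bigr)\preceq\frac{(Cm\sigma)^2e^{Cm\sigma}}{2b}\,Q_0 .
\]
For $b$ large in terms of $m$ and $p$, this is at most half of the lower bound in \eqref{eq:gauss}.
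\end{proof}

The next lemma localises the planar factor by a quadratic decomposition, in the spirit of the IMS formula for Schr\"odinger operators \citep[Section 3.1]{CFKS}.

\begin{lemma}[Localisation of the planar factor]\label{lem:local}
Let $A\ge p+1$ be an integer, $N_0:=4A+8$, $\omega>0$ and $\Lambda:=(\omega+1/\omega)^{2A}$. There are smooth kernels $L_\omega,E_\omega$ such that
\[
\Omega_{N_0}\bigl(\omega|h(x)-h(y)|\bigr)=L_\omega+E_\omega,\qquad |L_\omega|_{p^2}+|E_\omega|_{p^2-A/10}\le C\Lambda .
\]
Moreover, $L_\omega(x,y)=\int_{\R^2}\ell_t(x)\ell_t(y)\,dt$, where each $\ell_t:J\to\R$ vanishes outside a union of at most $CM$ cells.
\end{lemma}

\begin{proof}
The first two coordinates of a uniform point on the unit sphere of $\R^{N_0}$ have density proportional to $(1-|\xi|^2)_+^{2A+2}$. Let $g$ be a suitable multiple of the Fourier transform of $(1-|\xi|^2)_+^{A+1}$, and let $g_\omega(t):=\omega g(\omega t)$. By Plancherel's theorem,
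\[
\Omega_{N_0}(\omega|X-Y|)=\int_{\R^2}g_\omega(X-t)\,g_\omega(Y-t)\,dt,\qquad X,Y\in\R^2 .
\]
The function $(1-|\xi|^2)_+^{A+1}$ is of class $C^A$ and has compact support. Hence $|\nabla^ag_\omega(t)|\le C\Lambda^{1/2}(1+|t|)^{-A}$ for $0\le a\le p$.

Fix a smooth $\eta$ on $\R^2$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Put $r(t):=(M+|t|)^{1/5}\ge1$ and
\[
\ell_t(x):=g_\omega(h(x)-t)\,\eta\Bigl(\frac{h(x)-t}{r(t)}\Bigr).
\]
This defines $L_\omega$, and $E_\omega$ by difference. Both are integrals over $t$ of smooth functions of $X=h(x)$ and $Y=h(y)$. The derivatives of the integrands, of order at most $p$ in each of $X$ and $Y$, are bounded by
\[
C\Lambda\,(1+|X-t|)^{-A}(1+|Y-t|)^{-A}.
\]
Since $A\ge3$, each of these two factors is integrable in $t$. By Lemma \ref{lem:split}, the chain rule costs a factor $C(\rho(x)\rho(y))^{p^2}$. This proves the bound on $L_\omega$.

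The integrand of $E_\omega$ and its derivatives vanish unless $\delta:=\max\{|X-t|,|Y-t|\}$ is at least $r(t)$. In that case $M+|X|\le r(t)^5+\delta\le2\delta^5$, and likewise for $Y$. By \eqref{eq:h}, $M+|h|\ge c\rho$. Hence $\delta^{-A}\le C(\rho(x)\rho(y))^{-A/10}$, and integrating the remaining factor proves the bound on $E_\omega$.

It remains to bound the support of $\ell_t$. Write $r=r(t)$ and let $x\le y$ be points of $[0,l/2]$ at which $\ell_t\ne0$. Then
\[
r^5=M+|t|\le M+C(1+x)^{5/4}+2r,
\]
so $r\le C(M+x)^{1/4}$. Since $|h_1(x)-h_1(y)|\le4r$, \eqref{eq:h} gives
\[
y^{1/4}(y-x)\le y^{5/4}-x^{5/4}\le C(M+x)^{1/4}.
\]
Thus either $y\le M$ or $y-x\le C$, and in both cases $y-x\le CM$. The half $[l/2,l]$ is treated in the same way with $h_2$.
\end{proof}

\section{Proofs of the main results}\label{app:proofs}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
The condition that $\Omega_N(cd)\succeq0$ for all $c>0$ is preserved by rescaling, pull-backs and pointwise limits. This gives (a) and (b). Part (c) follows from \eqref{eq:blocks} with $m_i=\sdim(X,\delta_i)$ and $t_i=c\,\delta_i$, together with the Schur product theorem.
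\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge} for $p=1$, and of Example \ref{ex:four}]
The variogram of the Brownian bridge is $t(1-t)$ with $t=|x-y|$, which is also $d_1^2$ on the circle of length $1$. For the upper bound it suffices to show that the Fourier coefficients of $\Omega_4(2a\sqrt{t(1-t)})$ are non-negative for all $a>0$. Formula \eqref{eq:blocks}, with block sizes $(2,2)$ and $(2,1)$, gives
\[
\Omega_4(z)=\int_0^1\Omega_2(\sqrt s\,z)\,ds,\qquad
\frac12\int_{-1}^1\Omega_2\bigl(a\sqrt{1-w^2}\bigr)\cos(\xi w)\,dw=\frac{\sin\sqrt{a^2+\xi^2}}{\sqrt{a^2+\xi^2}} .
\]
Substituting $t=(1+w)/2$, we obtain for $k\in\Z$
\begin{align*}
\int_0^1\Omega_4\bigl(2a\sqrt{t(1-t)}\bigr)\cos(2\pi kt)\,dt
&=(-1)^k\int_0^1\frac{\sin\sqrt{sa^2+\pi^2k^2}}{\sqrt{sa^2+\pi^2k^2}}\,ds\\
&=\frac{2}{a^2}\Bigl(1-(-1)^k\cos\sqrt{a^2+\pi^2k^2}\Bigr)\ge0 .
\end{align*}
Hence $N_1\le4$.

A segment with the distance $|x-y|^{1/2}$ is a limit of rescaled pieces of the bridge, so its dimension is at most $N_1$. It remains to show that this dimension exceeds $3$. Otherwise, by scaling, $\Omega_3(2\sqrt{|t|})$ would be a positive definite function on $\R$. Termwise integration gives its Laplace transform,
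\[
\int_0^\infty e^{-zt}\,\Omega_3(2\sqrt t)\,dt=\frac1{2z}\int_0^1e^{-w/z}(1-w)^{-1/2}\,dw,\qquad \operatorname{Re}z>0,
\]
which would have non-negative real part. As $z\to i/(2\pi)$, the real part tends to $\pi\int_0^1\sin(2\pi w)(1-w)^{-1/2}\,dw$. This is negative, because the weight is strictly increasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge} for $p\ge2$]
Set
\[
\nu:=5p^2,\qquad \kappa:=(2p+1)\nu,\qquad A:=10(\nu+\kappa+2),\qquad N_0:=4A+8 .
\]
We shall choose first $M$ and then an integer $b$, both depending only on $p$, and prove that $N_p\le N:=N_0+4b$. Consider
\[
K:=\Omega_N\bigl(2\sqrt{b\,s\,\gamma_{B_J}}\bigr)\qquad\text{on }J=[0,l].
\]
We have $B_J(lx,ly)=l^{2p-1}B_{[0,1]}(x,y)$. It therefore suffices to prove $K\succeq0$ in two cases: $l=1$ with $0<s\le1$, and $l\in\N^+$ with $1\le s\le4^p$. In the first case $B_J=R$. Then $K$ is a mixture of kernels $\psi_b(\sigma\gamma_R)$ with $\sigma\le1$ by \eqref{eq:blocks}, and Lemma \ref{lem:window} applies once $b\ge b_0(1)$. We turn to the second case.

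\emph{Step 1: the mixture.} Let $(U_1,U_2,U_3)$ be Dirichlet with parameters $(2A+4,b,b)$, and put
\[
\omega:=2\sqrt{bs\varepsilon U_1},\qquad \Psi:=\psi_b\bigl(sU_2|S(x)-S(y)|^2\bigr),\qquad \sigma:=sU_3\le4^p .
\]
By \eqref{eq:blocks}, \eqref{eq:split} and Lemma \ref{lem:local},
\[
K=\E K'+\E K'',\qquad K':=L_\omega\,\Psi\,\psi_b(\sigma\gamma_R),\qquad K'':=E_\omega\,\Psi\,\psi_b(\sigma\gamma_R).
\]
As $b\to\infty$, $U_3\to1/2$ in probability, and $2bU_1$ converges in law to a Gamma variable of shape $2A+4$. Its moments of orders $\pm A$ also converge, by the formula for Beta moments. So there is a threshold depending only on $p$ such that, for $b$ above it, $\E\Lambda\le C$ and the event
\[
\mathcal G:=\{1\le2bU_1\le2,\ U_3\ge1/4\}
\]
has probability at least $c$. On $\mathcal G$ we have $\Lambda\le C$ and $\sigma\ge1/4$.

By Lemma \ref{lem:split}, the derivatives of $|S(x)-S(y)|^2$ up to order $(p,p)$ are bounded by $C(\rho(x)\rho(y))^{2p}$. Each term in the chain rule for $\Psi$ contains at most $2p$ of them, and $|\psi_b^{(k)}|\le1$. Hence $|\Psi|_{4p^2}\le C$, uniformly in $b$.

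\emph{Step 2: the main term.} Each $\ell_t$ vanishes outside a union $W_t$ of at most $m:=\lceil CM\rceil$ cells. Take $b\ge\max\{pm,b_0(m)\}$. On $W_t$, the map $S$ takes values in a subspace of dimension at most $2pm\le2b$. Therefore $\Psi\succeq0$ on $W_t\times W_t$. Together with Lemma \ref{lem:window}, this shows that the kernels
\[
\ell_t(x)\ell_t(y)\,\Psi\qquad\text{and}\qquad \ell_t(x)\ell_t(y)\,\Psi\,\bigl(\psi_b(\sigma\gamma_R)-c\,\sigma M^{-1}Q_0\bigr)
\]
are positive semidefinite on all of $J\times J$. Integrating over $t$, we find that for every outcome
\[
T:=L_\omega\Psi\succeq0,\qquad K'\succeq c\,\sigma M^{-1}\,TQ_0\succeq0 .
\]
On $\mathcal G$ we have $|T|_\nu\le C$ and $T(x,x)=1-E_\omega(x,x)\ge1-C/M$, which is at least $1/2$ for large $M$. Lemma \ref{lem:calculus}(c) then gives $TQ_0\succeq cQ_\kappa$ on $\mathcal G$. Hence
\begin{equation}\label{eq:mainterm}
\E K'\succeq c\,M^{-1}Q_\kappa .
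\end{equation}

\emph{Step 3: the error.} Write $\gamma_R=v(x)+v(y)-2R$ and expand the entire function $\psi_b$:
\[
K''=\sum_{k\ge0}\frac{(-2\sigma)^k}{k!}\,T_k\,R^k,\qquad T_k:=E_\omega\,\Psi\,\psi_b^{(k)}\bigl(\sigma v(x)+\sigma v(y)\bigr).
\]
Each $T_k$ is smooth. Its last factor has $|\cdot|_0\le C$, uniformly in $k$ and $b$. Since $5p^2-A/10=-\kappa-2$ and $\rho\ge M$,
\[
|T_k|_{-\kappa-1}\le M^{-2}|T_k|_{-\kappa-2}\le C\Lambda M^{-2}.
\]
Lemma \ref{lem:calculus}(a) gives $\pm T_k\preceq C\Lambda M^{-3}Q_\kappa$. Lemma \ref{lem:calculus}(b) and $0\preceq R\preceq CQ_0$ give $Q_\kappa R^k\preceq C^kQ_\kappa$. Summing the series and taking expectations,
\begin{equation}\label{eq:errorterm}
\pm\E K''\preceq C\,M^{-3}Q_\kappa .
\end{equation}

The constants in \eqref{eq:mainterm} and \eqref{eq:errorterm} are independent of $l$, $s$, $M$ and $b$. Fix $M$ large enough for Step 2 and for $cM^{-1}\ge CM^{-3}$. Then fix $b$ above the thresholds met in the proof. This gives $K\succeq0$ in all cases.
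\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The spaces $H_0^p(e)$, with $e$ ranging over the edges, are mutually orthogonal closed subspaces of $\cF$. Their sum is the null space of the map that records the derivatives of orders $0,\dots,p-1$ at all edge ends. The Kirchhoff conditions leave $n$ free values for each even order and $2q-n$ for each odd order, and the normalisation removes one. The orthogonal complement $\cF_0$ of the sum thus has dimension at most $pq-1$ if $p$ is even, and at most $(p-1)q+n-1\le pq$ if $p$ is odd. If the vector $F$ lists an orthonormal basis of $\cF_0$, then
\begin{equation}\label{eq:decomp}
d_p^2(x,y)=|F(x)-F(y)|^2+\sum_e\gamma_{B_e}(x,y).
\end{equation}
Each $\gamma_{B_e}$ is a multiple of the pull-back of $\gamma_{B_{[0,1]}}$ by the map that rescales $e$ and sends the rest of $G$ to $0$. Proposition \ref{prop:basic} and Theorem \ref{thm:bridge} give $\sdim(G,d_p)\le\dim\cF_0+N_pq$, which implies both bounds.
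\end{proof}

For the lower bounds we use the following consequence of the Cauchy--Schwarz inequality. If $\sdim(X,d)\le N=2b$, $o\in X$ and $s>0$, then
\begin{equation}\label{eq:cs}
\bigl(\psi_b(sd^2)[\delta_o,\beta]\bigr)^2\le\psi_b(sd^2)[\beta,\beta]
\end{equation}
for every finitely supported signed measure $\beta$. If $X$ is compact, \eqref{eq:cs} extends to all finite signed Borel measures. Star-shaped test configurations were used for related purposes by \citet[Section 5]{AMR} and \citet[Section 4]{FPA}. See also the direct proof that $\Omega_N\notin\Phi_{N+1}$ by \citet{GMO}.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In (a) and (b), write $N=2b=\sdim(G,d_p)$.

(a) For $p=1$, the map $F$ in \eqref{eq:decomp} is affine on each edge. Rescaling $d_1^2$ around a vertex of degree $\Delta$ therefore gives, in the limit, the path distance on a star with $\Delta$ infinite rays. By Proposition \ref{prop:basic}, the square root of that distance has dimension at most $N$. The star contains a segment, so $N\ge4$.

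Apply \eqref{eq:cs} on the star with $s=1$, $o$ the centre, and $\beta$ uniform on the $\Delta$ points at path distance $1/2$ from $o$. This gives
\begin{equation}\label{eq:star}
\Delta\bigl(\psi_b(1/2)^2-\psi_b(1)\bigr)\le1-\psi_b(1).
\end{equation}
By the product formula for Bessel functions \citep[Chapter XV]{Wat}, $\psi_b(t)=\prod_k(1-t/t_k)$ with $t_k>0$. Comparison with \eqref{eq:psi} gives $\sum_kt_k^{-2}=1/(b+1)$. In particular $t_k>1$, and
\[
\frac{\psi_b(1)}{\psi_b(1/2)^2}=\prod_k\Bigl(1-\frac1{(2t_k-1)^2}\Bigr)\le\exp\Bigl(-\frac1{4(b+1)}\Bigr).
\]
Hence $\psi_b(1/2)^2-\psi_b(1)\ge\psi_b(1)/(4(b+1))$. Since $b\ge2$, the first four terms of the alternating series \eqref{eq:psi} give
\[
\psi_b(1)\ge\frac{b(b+3)}{3(b+1)(b+2)}>\frac14 .
\]
Now \eqref{eq:star} yields $\Delta\le12(b+1)=6N+12\le9N$.

(b) Let $o$ be the centre. For each edge choose one end at $o$, and let $z_1,\dots,z_q$ be the exiting mean-square derivatives of $Z$ at these ends. They are non-zero, since $\cF$ contains functions with non-zero slope there. Their inner products are determined by $d_p$, so they are invariant under the symmetries of $G$. After a common rescaling, $\|z_i\|=1$ and $\langle z_i,z_j\rangle=-r$ for $i\ne j$.

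On the star, $\sum_iz_i=0$ gives $r=1/(q-1)$. On the bouquet, let $z_1'$ be the derivative at the other end of the first loop. The Kirchhoff condition gives $1+\langle z_1,z_1'\rangle=2(q-1)r$. In both cases $0\le r\le1/(q-1)$.

Rescaling $d_p$ around $o$ shows that the set $\{0,z_i,2z_i:1\le i\le q\}$ has dimension at most $N$. The measure $\beta:=\sum_i(\delta_{2z_i}-2\delta_{z_i}+\delta_0)$ annihilates affine functions and has second moment $H:=2\sum_iz_i\otimes z_i$. As $s\to0$, \eqref{eq:psi} gives
\begin{align*}
\psi_b(sd^2)[\delta_0,\beta]&=-s\tr H+O(s^2),\\
\psi_b(sd^2)[\beta,\beta]&=\frac{b\,s^2}{b+1}\bigl((\tr H)^2+2\tr(H^2)\bigr)+O(s^3).
\end{align*}
By \eqref{eq:cs},
\[
N\ge\frac{(\tr H)^2}{\tr(H^2)}=\frac{q}{1+(q-1)r^2}\ge q-1 .
\]

(c) We may assume $q>45$. Let $k$ be the number of leaves and $g:=q-n+1$. From $2q\ge k+3(n-k)$ we get $q\le3g+2k-3$, so $j:=\max\{g,k\}>q/5$. If $j=k$, give length $1$ to the pendant edges. Otherwise give length $1$ to the edges outside a spanning tree. Give length $\epsilon$ to all other edges and call the result $G_\epsilon$. The short edges form a connected subgraph $\Gamma$, which we take to be the central vertex if there are no short edges. Let $\pi:G_\epsilon\to G_0$ contract $\Gamma$. Then $G_0$ is a star or a bouquet with $j$ unit edges.

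Pulling functions back by $\pi$ shows that $d_1^{G_0}(\pi x,\pi y)\le d_1^{G_\epsilon}(x,y)$. Conversely, let $\|f'\|_{L^2(G_\epsilon)}\le1$, with $f$ shifted to vanish at a point of $\Gamma$. Then $|f|\le\sqrt{q\epsilon}$ on $\Gamma$. Replace $f$ by $0$ on $\Gamma$. On each long edge subtract the affine interpolant of $f$ at the ends lying in $\Gamma$, taken constant if there is only one such end. This changes $f$ by at most $\sqrt{q\epsilon}$ and does not increase its energy. Hence $d_1^{G_\epsilon}(x,y)\le d_1^{G_0}(\pi x,\pi y)+2\sqrt{q\epsilon}$.

The kernel $\sum_i\lambda_i^{-1}\phi_i(x)\phi_i(y)$ is obtained from $-d_1^2/2$ by centring in each variable with respect to normalised length. The kernel $\sum_i\lambda_i^{-p}\phi_i(x)\phi_i(y)$ is its $p$-fold iterate as an integral operator. Since the length of $\Gamma$ tends to $0$, it follows from \eqref{eq:spectral} that $d_p^{G_\epsilon}(x,y)\to d_p^{G_0}(\pi x,\pi y)$ on the long edges. By Proposition \ref{prop:basic} and parts (a) and (b), for small $\epsilon$,
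\[
\sdim(G_\epsilon,d_p)\ge\sdim(G_0,d_p)\ge j/9\ge q/45 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Since $\Phi_N$ is invariant under dilations, we may take $r=1$. By Theorems \ref{thm:sch} and \ref{thm:main}, $\varphi(d_p)=\int T_c\,\mu(dc)$ with $T_c:=\Omega_N(cd_p)\succeq0$.

(a) The function $\varphi(|t|)$ is the Fourier transform of the distribution of $c\,\theta_1$, where $c$ is distributed according to $\mu$. The assumption therefore gives $\int c^{2k}\mu(dc)<\infty$. On each product of closed edges, $d_p^2$ has continuous mixed derivatives up to order $(k,k)$. So does $T_c$, which is an entire function of $c^2d_p^2$.

We count powers of $c$ as \citet{FPA} do for exponential profiles. On the diagonal, $d_p^2$ and its first derivatives vanish. Every non-zero term in the chain rule for $\partial_1^a\partial_2^aT_c(x,x)$ thus contains at most $a$ derivatives of $c^2d_p^2$ as factors. Hence this derivative is $O((1+c)^{2a})$, uniformly in $x$. Since $T_c\succeq0$, the Cauchy--Schwarz inequality gives
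\[
\partial_1^a\partial_2^{a'}T_c(x,y)=O\bigl((1+c)^{a+a'}\bigr),\qquad a,a'\le k,
\]
uniformly in $x,y$. By dominated convergence, $\varphi(d_p)$ has continuous mixed derivatives up to order $(k,k)$. So $Y$ has $k$ continuous mean-square derivatives on each edge. It is continuous at the vertices because $d_p$ is.

At a vertex $o$, the Kirchhoff condition for $Z$ shows that the exiting derivatives of $d_p^2(\cdot,y)$ sum to zero for every $y$. By the chain rule the same holds for $T_c(\cdot,y)$, and by integration for $\varphi(d_p(\cdot,y))$. The sum of the exiting derivatives of $Y$ at $o$ is then uncorrelated with every $Y(y)$. It lies in their closed span, so it vanishes.

(b) Let $\alpha=\sum_i\alpha_i\delta_{x_i}\ne0$ with distinct $x_i$. The function $c\mapsto T_c[\alpha,\alpha]$ is non-negative and analytic, and tends to $\sum_i\alpha_i^2>0$ as $c\to\infty$ because $N\ge2$. It therefore has at most countably many zeros. If $\varphi\ne0$ has compact support, then $\mu$ is non-zero and absolutely continuous. Hence $\varphi(d_p)[\alpha,\alpha]>0$.
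\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:diffusion}]
After changing $\tau$ and multiplying by a constant, we may take $G=[0,\pi]$ and the squared distance
\[
\gamma(x,y)=\sum_{k\ge1}a_k(\cos kx-\cos ky)^2=w(x)+w(y)-2P(x,y),\qquad a_k:=e^{-\tau k^2},
\]
where $P(x,y):=\sum_{k\ge1}a_k\cos kx\cos ky$ and $w(x):=\frac12\sum_{k\ge1}a_k(1+\cos2kx)$. Suppose that the dimension is $2b<\infty$. Fix $j\in\N^+$ and let $m\to\infty$, with
\[
s:=e^{-\tau m^2},\qquad \beta(dx):=\frac1\pi\sum_{k=m}^{m+j-1}a_k^{-1}\cos(2kx)\,dx .
\]
The sum of the coefficients $a_k^{-1}$ is $s^{-1}e^{O(m)}$. For an integer $i\ge0$, $\beta(\cos ix)$ equals $1/(2a_k)$ if $i=2k$ with $m\le k<m+j$, and vanishes otherwise. In particular $\beta(1)=0$ and $\beta(w)=j/4$.

\emph{Leading terms.} For $k\ge m$ we have $a_{2k}\le s^4$. Hence $P[\delta_0,\beta]$ and $P[w\beta,\beta]$ tend to $0$, and
\[
\gamma[\delta_0,\beta]=\frac j4+o(1),\qquad \gamma^2[\beta,\beta]=\frac{j^2}8+4P^2[\beta,\beta]+o(1).
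\]
Put $\vartheta:=\sum_{i\in\Z}e^{-2\tau i^2}$. From $2\cos ix\cos i'x=\cos(i+i')x+\cos(i-i')x$ we obtain
\[
P^2[\beta,\beta]=\sum_{i,i'\ge1}a_ia_{i'}\,\beta(\cos ix\cos i'x)^2\le\sum_{k=m}^{m+j-1}\frac1{8a_k^2}\sum_{i\in\Z}a_ia_{2k-i}=\frac{j\vartheta}8 .
\]

\emph{Other terms.} The function $\gamma$ is entire, and even and $2\pi$-periodic in each variable. For $|\operatorname{Im}x|,|\operatorname{Im}y|\le\eta$,
\[
|\gamma(x,y)|\le4\sum_{k\ge1}e^{-\tau k^2+2k\eta}\le C_\tau e^{\eta^2/\tau}.
\]
For $r\in\N^+$ we estimate the Fourier coefficients of $\gamma^r$ by shifting contours. Taking $\eta=m\tau/r$ in one variable and $\eta=2m\tau/r$ in two variables gives, uniformly in $r$,
\[
s^r\bigl|\gamma^r[\delta_0,\beta]\bigr|\le C_\tau^r\,e^{O(m)}\,s^{\,r+1/r-1},\qquad
s^r\bigl|\gamma^r[\beta,\beta]\bigr|\le C_\tau^r\,e^{O(m)}\,s^{\,r+4/r-2}.
\]
The first exponent is at least $3/2$ for $r\ge2$, and the second is at least $7/3$ for $r\ne2$. The $r$-th Taylor coefficient of $\psi_b$ is at most $1/r!$ in absolute value. Therefore
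\[
\psi_b(s\gamma)[\delta_0,\beta]=-\frac{js}4+o(s),\qquad
\psi_b(s\gamma)[\beta,\beta]\le\frac{b\,s^2}{b+1}\Bigl(\frac{j^2}{16}+\frac{j\vartheta}4\Bigr)+o(s^2).
\]
Inequality \eqref{eq:cs} now gives $j\le4b\vartheta$. Since $j$ is arbitrary, this is a contradiction.
\end{proof}

\end{document}
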